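# On multi-directional search with an unbounded number of directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact multi-directional search in $L^2(0,1)$, without constraints, when the directions at step $k$ are the indicator functions of $p_k$ equal subintervals. The meshes need not be nested. For every continuous strongly convex objective, the iterates converge in norm to the minimizer if $\sum_k(k^{-1}\log p_k)^2=\infty$. No weaker monotone lower bound on $p_k$ is sufficient. If $P_k\ge1$ is nondecreasing and $\sum_k(k^{-1}\log P_k)^2<\infty$, there is a strictly increasing sequence $p_k\ge P_k$ for which the process fails to minimize $\int_0^1(u(t)-t)^2dt$ from $u_0=0$. In particular, the bound $p_k\ge\exp(k^\gamma)$ guarantees convergence exactly when $\gamma\ge1/2$.

## 1 Introduction

Our problem is

$$\min\ \{J(u):u\in L^2(0,1)\},\tag{1}$$

where $J$ is continuous and *strongly convex*, that is, $J-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. Let $u^*$ be the minimizer. We write $\mathcal U_p$ for the space of functions which are constant on each cell $(i/p,(i+1)/p)$, and $E_p$ for the orthogonal projection onto $\mathcal U_p$. Given positive integers $p_1,p_2,\dots$, the process $(Up_k)$ is:

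1. Choose $u_0\in L^2(0,1)$ and set $k=1$.
2. Find the $d_k\in\mathcal U_{p_k}$ which minimizes $J(u_{k-1}+d_k)$.
3. Put $u_k=u_{k-1}+d_k$, increase $k$ by one, and go to step 2.

This is the optimal control process of J.A. Gómez and W. Gómez [4, §4.2], with prescribed meshes and without their angle test or bounds on the control. Their theory requires $\{p_k\}$ to be bounded. They point out that the iterates then remain in a finite dimensional variety, which need not contain the solution.

The obvious remedy is to let $p_k\to\infty$, so that $E_{p_k}$ tends strongly to the identity. Is this enough, and if not, how fast must $p_k$ grow? The difficulty is that each step leaves jumps at points which need not be nodes of later meshes.

**Theorem 1** *Let $J$ be continuous and strongly convex. If*

$$\sum_{k\ge1}\Big(\frac{\log p_k}{k}\Big)^2=\infty,\tag{2}$$

*then $\|u_k-u^*\|\to0$ for every $u_0$. The sequence $\{p_k\}$ need not be monotone.*

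**Theorem 2** *Let $P_k\ge1$ be nondecreasing, with $\sum_k(k^{-1}\log P_k)^2<\infty$. Take $J(u)=\|u-g\|^2$ and $u_0=0$.*

*a) For every non-constant $g\in C^1[0,1]$ there is a strictly increasing sequence $p_k\ge P_k$ such that $\inf_kJ(u_k)>0$.*

*b) For every $\varepsilon>0$ there are a nonzero piecewise linear $g$ (with jumps) and a strictly increasing sequence $p_k\ge P_k$ such that $J(u_k)\ge(1-\varepsilon)J(u_0)$ for all $k$.*

Thus a nondecreasing lower bound $p_k\ge P_k$ guarantees convergence **if and only if** $\sum_k(k^{-1}\log P_k)^2=\infty$. No polynomial lower bound does.

Residual correction on non-nested spaces is a standard method in kernel approximation; see Floater and Iske [3], Narcowich, Schaback and Ward [11], Wendland [14] and, recently, Kempf [6]. The convergence theorems we know in that setting use geometrically decreasing mesh sizes. We know of no exact refinement threshold there.

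For $J(u)=\|u-g\|^2$ the error is $(I-E_{p_k})\cdots(I-E_{p_1})(u_0-g)$. Products of orthogonal projections can diverge in norm, as shown by Paszkiewicz [12], Kopecká and Müller [8], and Kopecká and Paszkiewicz [9]. For products of conditional expectations see Komisarski [7] and Lan, Hu and Sun [10]. Those examples construct the subspaces for the purpose and use each infinitely often. Here the subspaces are given, and each can be used at most once, in increasing order.

The proof of Theorem 1, in section 2, is short. Its use of square-summable steps and Hardy's inequality follows the arguments of Jones [5] and Temlyakov [13] for greedy algorithms.

The main work is Theorem 2. Like [8], [9] and [12], it uses the fact that projections onto a slowly moving subspace can drag a vector with almost no loss of norm (Aharonov and Vardi [1]). Near a quadratic irrational, the meshes with $p$ close to a large $N$ imitate all translates of one lattice. In section 3 we find what moving nodes can do to a function without loss. In section 4 we use this to compress the error into an exact smaller copy of itself, so that it always escapes the next meshes.

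## 2 Basic convergence theory

### 2.1 Fast refinement

**Lemma 1** *If $d\in\mathcal U_q$ and $q\le p$, then $\|(I-E_p)d\|^2\le(q/p)\|d\|^2$.*

**Proof** An open cell of length $1/p$ contains at most one jump of $d$. A jump of size $c$ contributes at most $c^2/(4p)$ to the left side. The sum of the squared jumps is at most $4q\|d\|^2$. □

**Proof of Theorem 1** Strong convexity and exact search give $J(u_{k-1})-J(u_k)\ge\frac\mu2\|d_k\|^2$. Hence $\sum\|d_k\|^2<\infty$. Put

$$q_n=\max_{k\le n}p_k,\qquad s_n=\sum_{k<n}\sqrt{q_k}\,\|d_k\|,$$

and call $n$ a *record* if $p_n>q_{n-1}$. By (2) there are infinitely many records.

We claim that $s_n/\sqrt{q_n}\to0$ along a sequence of records. Otherwise $s_n\ge\varepsilon\sqrt{q_n}$ for some $\varepsilon>0$ and all large records. This then holds for all large $n$, since $s_n$ is nondecreasing and $q_n$ is constant between records. It follows that $s_{n+1}\le s_n(1+\|d_n\|/\varepsilon)$ for large $n$, and so

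$$\log q_n\le C+\frac2\varepsilon\sum_{k\le n}\|d_k\|.$$

Hardy's inequality $\sum_n\big(\frac1n\sum_{k\le n}\|d_k\|\big)^2\le4\sum_k\|d_k\|^2$ now contradicts (2).

At a record, Lemma 1 gives

$$\|(I-E_{p_n})(u_n-u^*)\|\le\|(I-E_{p_n})(u_0-u^*)\|+s_n/\sqrt{q_n},$$

which tends to zero along our sequence. Since $u_n$ minimizes $J$ on $u_n+\mathcal U_{p_n}$,

$$J(u_n)\le J\big(u^*+(I-E_{p_n})(u_n-u^*)\big).$$

Continuity of $J$ and monotonicity of $J(u_k)$ imply $J(u_k)\to J(u^*)$. Finally, $\frac\mu2\|u_k-u^*\|^2\le J(u_k)-J(u^*)$. □

### 2.2 Approximate orbits

The counterexample reaches the exact threshold because the following errors add in squares.

**Lemma 2** *Let $\Pi_k$ be orthogonal projections and $r_k=(I-\Pi_k)r_{k-1}$. If $y_k-y_{k-1}$ lies in the range of $\Pi_k$ for every $k$, then*

$$\|r_n-y_n\|^2\le\|r_0-y_0\|^2+\sum_{k=1}^n\|\Pi_ky_k\|^2.$$

**Proof** We have $r_k-y_k=(I-\Pi_k)(r_{k-1}-y_{k-1})-\Pi_ky_k$, and the two terms are orthogonal. □

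## 3 Extension to moving nodes

### 3.1 Motions

Fix two *walls* $\alpha<\beta$. In this section functions are bounded and measurable, take values in $\mathbb R$ or $\mathbb R^2$, and are extended by zero outside their stated intervals. A function $f$ is *admissible* if it vanishes outside $(\alpha,\beta)$ and has integral zero. It is *balanced at $a$* if $\int_\alpha^af=0$.

**Definition 1** *An elementary motion is a family of admissible functions*

$$f_s(x)=f_0(x)+\sum_i\int_0^sc_i(\sigma)\,\mathbf 1_{\{x>a_i(\sigma)\}}\,d\sigma,\qquad0\le s\le1,\tag{3}$$

*where the sum is finite, the $c_i$ are bounded and measurable, the nodes $a_i:[0,1]\to[\alpha,\beta]$ are affine, and $f_s$ is balanced at every $a_i(s)$. A motion is a finite succession of elementary motions. We write $f\sim_Zg$ if some motion leads from $f$ to $g$ with all nodes in $Z\cup\{\alpha,\beta\}$.*

Motions can be reversed, so $\sim_Z$ is an equivalence relation. We often use the following *addition rule*: if $f\sim_Zg$ and $e$ is admissible and balanced at every point of $Z$, then $f+e\sim_Zg+e$.

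**Lemma 3** *Let the $a_i$ be affine, with $\alpha=a_0<a_1(s)<\dots<a_n=\beta$ for $0<s<1$. On the cell $(a_{i-1}(s),a_i(s))$ put $f_s=\rho_i-M_i(s)$, where $\rho_i$ is a fixed function and $M_i(s)$ is its mean on that cell. Suppose that the $M_i$ are Lipschitz and that, for each non-constant $a_i$,*

$$\rho_i(a_i(s))-M_i(s)=\rho_{i+1}(a_i(s))-M_{i+1}(s)\quad\text{for almost all }s.\tag{4}$$

*Then $f_s$ is an elementary motion.*

**Proof** The balance conditions hold by construction. For almost every $x$, condition (4) makes $s\mapsto f_s(x)$ continuous when a node passes $x$. This function is therefore Lipschitz, with derivative $-\sum_iM_i'(s)\mathbf 1_{(a_{i-1}(s),a_i(s))}(x)$. Integration gives (3). □

The Lipschitz condition is automatic for a cell whose length stays bounded away from zero.

For $w$ with compact support in $(\alpha,\beta)$ define, on $(\alpha,\beta)$,

$$\mathcal Lw(x)=w(x)-\int_x^\beta\frac{w(y)}{y-\alpha}\,dy,\qquad\mathcal Rw(x)=w(x)-\int_\alpha^x\frac{w(y)}{\beta-y}\,dy.$$

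These are forms of the classical isometry associated with the Cesàro operator [2]. We need only the identity

$$\int_\alpha^a\mathcal Lw=-(a-\alpha)\int_a^\beta\frac{w(y)}{y-\alpha}\,dy,$$

which is checked by differentiation. It has two consequences:

- $\mathcal Lw$ is admissible. It vanishes and is balanced from the right end of the support of $w$ onwards.
- On $(\alpha,a)$, the function $\mathcal Lw$ minus its mean equals $\mathcal L(w\mathbf 1_{\{x\le a\}})$, whose value at $a$ is $w(a)$.

The mirror statements hold for $\mathcal R$. Apply Lemma 3 with $\rho_1=\mathcal Lw$, $\rho_2=\mathcal Rw$ and one node crossing a compact interval $I\subset(\alpha,\beta)$. This gives

$$\mathcal Lw\sim_I\mathcal Rw\quad\text{if $w$ is supported in }I.\tag{5}$$

**Definition 2** *Let $f$ have mean zero on $[a,b]\subset(\alpha,\beta)$, and let $a\le a'\le b'\le b$. Let $a(s)$ and $b(s)$ move affinely from $a$ to $a'$ and from $b$ to $b'$. Suppose the mean $M(s)$ of $f$ on $(a(s),b(s))$ is Lipschitz. The collapse of $f$ to $[a',b']$ has traces $w^-$ on $(a,a')$ and $w^+$ on $(b',b)$, and remainder $X$ on $(a',b')$, given by*

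$$w^-(a(s))=f(a(s))-M(s),\qquad w^+(b(s))=f(b(s))-M(s),\qquad X=f-M(1).$$

Lemma 3, with $\rho_1=\mathcal Lw^-$, $\rho_2=f$ and $\rho_3=\mathcal Rw^+$, gives

$$f\sim_Z\mathcal Lw^-+X+\mathcal Rw^+,\qquad Z=[a,a']\cup[b',b].\tag{6}$$

**Definition 3** *Let $f,g$ have the same mean $m$ on a compact interval $I$. We write $f\approx g$ on $I$ if $(f-m)\mathbf 1_I\sim_I(g-m)\mathbf 1_I$ for all walls with $I\subset(\alpha,\beta)$.*

This relation is preserved by adding constants, by scalar multiplication, and by affine changes of variable, including reflections. It is also local.

**Lemma 4** *If $I\subset I'$, $f=g$ on $I'\setminus I$, and $f\approx g$ on $I$, then $f\approx g$ on $I'$.*

**Proof** Subtract the common mean on $I'$ and collapse both functions to $I$. Their traces are equal, and their remainders are related by $\sim_I$. Since $\mathcal Lw^-+\mathcal Rw^+$ is balanced on $I$, the result follows from (6) and the addition rule. □

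### 3.2 Piecewise linear functions

The *segment* $[u,v]_\ell$ is the affine function going from $u$ to $v$ on an interval of length $\ell$. Juxtaposition means placing functions on consecutive intervals. By Lemma 4, a relation $\approx$ can be applied to any consecutive part of such an expression.

Collapsing $[u,-u]$ to the right end of its interval $I$ gives the trace $[u,0]$. With (5) and reflection we obtain

$$[u,-u]\sim_I\mathcal L[u,0]\sim_I\mathcal R[u,0],\qquad[-z,z]\sim_I\mathcal R[0,z].\tag{7}$$

**Lemma 5** *The following relations hold.*

*a) $[u,v]_\ell[v,z]_{\ell'}\approx[u,2m-u]_\ell[2m-z,z]_{\ell'}$, where $m$ is the mean of the left side.*

*b) $[u,0]_\ell\,X\,[0,z]_{\ell'}\approx[u,-u]_\ell\,X\,[-z,z]_{\ell'}$, if $X$ has mean zero and $u\ell+z\ell'=0$.*

*c) $[u,v]_\ell\approx[v,u]_\ell$ and $[u,v]_{\ell+\ell'}\approx[u,v]_\ell[u,v]_{\ell'}$.*

**Proof** Suppose a collapse of $f$ has traces $[u,0]$, $[0,z]$ and remainder $X$. Then (6), (7) and the addition rule give $f\approx[u,-u]X[-z,z]$. This proves b), because in the collapse to the interval of $X$ we have $M(s)=0$.

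Write $\kappa=1-s$. In a) we may assume $m=0$. Collapse to the junction of the two segments. Then $M(s)=v-\kappa v$, and the values of $f$ at the two nodes are $v+\kappa(u-v)$ and $v+\kappa(z-v)$. The traces are $\kappa u$ and $\kappa z$, as required.

In c) we may assume $v=-u$. Let $b$ be the right end of an interval of length $\ell+\ell'$. Use Lemma 3 with interior nodes $b-\kappa(\ell+\ell')$, $b-\kappa\ell'$ and $b$. Take $\rho_1=\mathcal L[u,0]_{\ell+\ell'}$, take $\rho_2,\rho_3$ affine with slopes $-2u/\ell$ and $2u/\ell'$, and take $\rho_4=0$. The two middle cells carry $[\kappa u,-\kappa u]$ and $[-\kappa u,\kappa u]$, and $M_2,M_3$ are affine, so the hypotheses hold. The motion ends at $\mathcal L[u,0]_{\ell+\ell'}$. By (7),

$$[u,v]_\ell[v,u]_{\ell'}\approx[u,v]_{\ell+\ell'}.$$

Reflecting this relation and interchanging $\ell$ and $\ell'$ shows that its left side is also equivalent to $[v,u]_{\ell+\ell'}$. Both assertions follow. □

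**Definition 4** *A tooth of height $h\ge0$ is $T(h,\ell)=[-h,h]_\ell$. Its weight is $h^2\ell$, three times its squared norm. A comb is a finite succession of teeth with rational heights and lengths. Its weight is the sum of their weights.*

By Lemma 5c) the orientation of a tooth does not matter, and teeth of one height can be split and merged.

**Proposition 1** *Two combs on the same interval with the same weight are related by $\approx$.*

**Proof** All parameters below are rational.

*i) Adjacent teeth of heights $0<h<H$ can be exchanged.* Splitting a tooth into $n$ equal teeth multiplies its slope by $n$. It therefore suffices to exchange two teeth of the same slope. In the following chain all segments have this slope up to sign, and only reversals are used:

$$\begin{aligned}[-h,h][-H,H]&\approx[h,-h][-H,H]\approx[h,-h][-h,-H][-h,H]=[h,-H][-h,H]\\&\approx[-H,h][H,-h]=[-H,h][H,h][h,-h]\approx[-H,H][-h,h].\end{aligned}$$

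*ii) For $0<h<H$ and $c>0$,*

$$T(h,cH)\,T(H,ch)\approx T\big(0,c(H-h^2/H)\big)\,T\big(H,c(h+h^2/H)\big).\tag{8}$$

By Lemma 5a) the left side is equivalent to $[-h,0]_{cH}[0,H]_{ch}$. Replace the first segment by $[0,-h]_{c(H-h^2/H)}[-h,0]_{ch^2/H}$. The last two segments now have equal slopes, so the function is

$$[0,-h]_{c(H-h^2/H)}\,[-h,H]_{c(h+h^2/H)}.$$

Its mean is zero, and Lemma 5a) gives (8).

*iii) All teeth can be permuted.* Any $T(0,\ell)T(H,\ell')$ with $H>0$ is the right side of (8), for $h=H\ell'/(\ell+\ell')$ and a suitable $c$. Apply (8) backwards, then i), then the reflection of (8). The result is $T(H,\ell')T(0,\ell)$. Teeth of equal height are exchanged by merging and splitting.

*iv) A comb of maximal height $H>0$ is equivalent to one tooth of height $H$ followed by zero.* Split the teeth of height in $(0,H)$ into sufficiently short pieces. Bring each piece in turn next to a tooth of height $H$ and absorb it by (8), using a part of that tooth. The tall tooth only becomes longer, so all the pieces can be absorbed. Then permute and merge.

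*v) The maximal height can be multiplied by $1+\theta$, for $0<\theta<1$.* By homogeneity consider $T(1,(1+\theta)c)$. Cut it at its zero and use Lemma 5c) on both halves. Then use Lemma 5a) on the last two segments:

$$T(1,(1+\theta)c)\approx[0,-1]_{\theta c}[-1,1]_{(1-\theta)c}[1,0]_{\theta c}\approx[0,-1]_{\theta c}[-1,1+\theta]_{(1-\theta)c}[\theta,0]_{\theta c}.$$

Cut the middle segment at its zero. Since the total mean is zero, Lemma 5c) turns the function into

$$[-1,0]_{\theta\ell_2}\,[-1,0]_{(1+\theta)\ell_1}\,[0,1+\theta]_{\ell_1}\,[0,\theta]_{\ell_2}$$

with rational $\ell_1,\ell_2>0$. Apply Lemma 5a) to the inner pair and then Lemma 5b) to the outer pair. We obtain a comb of maximal height $1+\theta$.

The relations of Lemma 5 preserve the $L^2$ norm, by direct calculation, so all these steps preserve weight. Every rational number greater than $1$ is a product of rationals in $(1,2)$. Hence two combs of the same positive weight can be given the same maximal height by v), and iv) reduces them to the same comb. Combs of weight zero are equal. □

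### 3.3 Crossing

We shall need to move one function past another while the same nodes act on both. This is the reason for allowing values in $\mathbb R^2$.

**Proposition 2** *Let $A$ be a bounded function of mean zero on $[0,1]$. Let $B$ and $B'$ be combs of weight $1$ on $[-6,0]$ and $[1,7]$, respectively. Then $(B,A)\approx(B',A)$ on $[-6,7]$.*

**Proof** Write $f\rightleftharpoons g$ for $(f,A)\approx(g,A)$ on $[-6,7]$. By the addition rule, this holds whenever $f\sim_Zg$ with $Z=[-6,0]\cup[1,7]$.

Let $\{x\,|\,y\}$ denote a function made of a comb of weight $x$ on $[-6,0]$ and a comb of weight $y$ on $[1,7]$. By Proposition 1 the choice of combs does not matter. We claim that, for rational $x,y\ge0$ and $\varepsilon>0$,

$$\{x+140\varepsilon^2\,|\,y\}\rightleftharpoons\{x+132\varepsilon^2\,|\,y+8\varepsilon^2\}.\tag{9}$$

Store the weight $x$ on $[-6,-5]$ and the weight $y$ on $[3,7]$. Apart from the walls, the nodes below stay in $[-5,3]$, so these two combs can be ignored. Since $A$ is arbitrary, we may divide by $\varepsilon$ and assume $\varepsilon=1$. Represent the weight $140$ by $S=T(4,2)$ on $[-5,-3]$ and $[6,-6]_3$ on $[-3,0]$.

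Let $X=[2,-2]_1[0,0]_1$ on $[-1,1]$, and define on $[-3,3]$

$$f_1=[6,0]_2\ (X-2)\ [-2,0]_2,\qquad f_2=[8,-2]_2\ (X-2)\ [0,-2]_2.$$

For $1\le c\le3$, both functions have mean $c-3$ on $(-c,c)$. Their collapses to $[-1,1]$ therefore give

$$f_1\rightleftharpoons\mathcal L[6,2]_2+X,\qquad f_2\rightleftharpoons\mathcal L[8,0]_2+X+\mathcal R[2,-2]_2,\tag{10}$$

with left traces on $[-3,-1]$ and the right trace on $[1,3]$. The collapse of $[6,-6]_3$ from $[-3,0]$ to $[-1,0]$ also gives $\mathcal L[6,2]_2+X$. Hence $\{140\,|\,0\}\rightleftharpoons S+f_1$.

Next we show that $S+f_1\rightleftharpoons f_2$. Since $A=0$ on $[1,3]$, Lemma 4 applied to pairs allows us to reverse the last segment of $f_1$. Call the result $\tilde f_1$. The pairs $(\tilde f_1,A)$ and $(f_2,A)$ have mean zero on $[-3,3]$ and agree on $[-1,3]$. So their collapses to $[-3,-1]$ have the same $\mathbb R^2$-valued trace $w$, and lead to

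$$([3,-3]_2,0)+\mathcal Rw\qquad\text{and}\qquad([5,-5]_2,0)+\mathcal Rw.$$

On $[-5,-1]$ the combs $T(4,2)T(3,2)$ and $T(0,2)T(5,2)$ both have weight $50$, and $\mathcal Rw$ is balanced there. Proposition 1 and the addition rule give $S+f_1\rightleftharpoons f_2$.

Finally write $[2,-2]_2=[2,0]_1[0,-2]_1$ in (10), and apply (7) on $[-3,-1]$, $[1,2]$ and $[2,3]$ in turn. Each time the other terms are balanced on the interval used. We obtain teeth of weights $128$ and $4$ on the left, and $4$ and $4$ on the right. This proves (9).

Apply (9) twenty-five times with $\varepsilon=1/20$, which is possible because $140\varepsilon^2<1/2$. We get $\{1\,|\,0\}\rightleftharpoons\{\frac12\,|\,\frac12\}$. This holds for every $A$, so reflection about $x=1/2$ also gives $\{0\,|\,1\}\rightleftharpoons\{\frac12\,|\,\frac12\}$. □

## 4 Applications

### 4.1 Compression by almost equal lattices

Put

$$\lambda=25/16,\qquad\tau_af(x)=f(x-a),\qquad Df(x)=\lambda^{1/2}f(\lambda x).$$

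Let $\ell=1/100$, let $\varphi=T(1,\ell)$ on $[0,\ell]$, and define

$$\psi=\frac{(I-\tau_1)(I-\tau_\lambda)\varphi}{2\|\varphi\|}.$$

This function consists of four disjoint teeth, and $\|\psi\|=1$.

**Lemma 6** *There are constants $m_0\in\mathbb N$ and $C$ such that for every $n\ge4$ there are points $x_1,\dots,x_{m_0n}\in[-1,1]$ with the following property.*

*Let $\Lambda_k$ be any two-sided arithmetic progression whose spacing is within $n^{-2}$ of $1$ and which has a point within $n^{-2}$ of $x_k$. Let $\Pi_k$ be averaging over its cells. Then there are $y_0=\psi,y_1,\dots,y_{m_0n}$, supported in $[-1,3]$, such that $y_k-y_{k-1}$ lies in the range of $\Pi_k$ and*

$$\|\Pi_ky_k\|\le C/n,\qquad\|y_{m_0n}-D\psi\|\le C/n.$$

**Proof** Take the walls $\alpha=-3/8$ and $\beta=3/5$, so that $\beta-\alpha<1$. The tooth $D\varphi=T(5/4,16\ell/25)$ has the same weight as $\varphi$. There is a motion $(B_s,A_s)$

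$$\text{from}\quad(\tau_{9/16}\varphi,\ \varphi)\quad\text{to}\quad(\tau_{-9/25}D\varphi,\ D\varphi).$$

Indeed, Proposition 1 on $[\ell,9/16+\ell]$ changes the first component to $\tau_\ell\varphi$. Proposition 2, with lengths scaled by $\ell$, changes it to $\tau_{-\ell}\varphi$. Proposition 1 on $[-9/25,0]$ changes it to $\tau_{-9/25}D\varphi$. Lastly, Proposition 1 on $[0,\ell]$ changes the second component to $D\varphi$.

Fix this motion, and let $m_0$ be the total number of nodes in its elementary motions. Put

$$Y_s=\frac{(I-\tau_1)(A_s-\tau_1B_s)}{2\|\varphi\|}.$$

Since $1+9/16=\lambda$, $1-9/25=1/\lambda$ and $D\tau_a=\tau_{a/\lambda}D$, this path leads from $\psi$ to $D\psi$. The $Y_s$ are uniformly bounded and supported in $[-1,3]$.

The primitives of $A_s$ and $B_s$ vanish at $a_i(s)$ and outside $(\alpha,\beta)$, hence on all of $a_i(s)+\mathbb Z$. Therefore

$$Y_s\text{ has mean zero on every cell of }a_i(s)+\mathbb Z,\text{ for each node }a_i.\tag{11}$$

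Also, (3) shows that within each elementary motion

$$Y_s=Y_0+\sum_i\int_0^s\Big(b_i(\sigma)\mathbf 1_{(a_i(\sigma),a_i(\sigma)+1)}+\tilde b_i(\sigma)\mathbf 1_{(a_i(\sigma)+1,a_i(\sigma)+2)}\Big)d\sigma,\tag{12}$$

with bounded scalar functions $b_i,\tilde b_i$.

Divide each elementary motion into $n$ intervals $[s,s+1/n]$. For each interval in order, and each node $a_i$, introduce one index $k$ and put $x_k=a_i(s)$. Let $v_k$ be the $i$-th integral in (12) over this interval, with $a_i(\sigma)$ replaced by $x_k$. Thus $v_k$ is a step function on $x_k+\mathbb Z$, supported in two cells, with $\|v_k\|_\infty=O(1/n)$.

The replacement changes the integrand at $x$ only if $a_i$ passes through $x$, $x-1$ or $x-2$ during the interval. Since $a_i$ is affine, for almost every $x$ this happens in at most three intervals per node. Consequently $\psi+v_1+\dots+v_k$ is uniformly within $O(1/n)$ of $Y_s$, where $s$ is the beginning of the interval to which $k$ belongs. The last sum is uniformly within $O(1/n)$ of $D\psi$.

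Now move the three jump points of $v_k$ to the nearest points of $\Lambda_k$. They move by $O(n^{-2})$, so $v_k$ changes by $O(n^{-2})$ in $L^2$. Let $y_k$ be $\psi$ plus the first $k$ modified increments. Then $\|y_k-Y_s\|=O(1/n)$ and $\|y_{m_0n}-D\psi\|=O(1/n)$.

By (11) and the boundedness of $Y_s$, its means on the cells of $\Lambda_k$ are $O(n^{-2})$, and only boundedly many are nonzero. Hence $\|\Pi_ky_k\|=O(1/n)$. □

### 4.2 Slow refinement

Let $P_k$ be as in Theorem 2, and let $k(j)=\min\{k:P_k>\lambda^j\}$, with $\min\emptyset=\infty$. We first decide how many meshes to use at each scale.

**Lemma 7** *There are integers $n_j$, defined for large $j$, such that*

$$4\le n_j\le j^2,\qquad\sum_j\frac1{n_j}<\infty,\qquad2+m_0\sum_{i\le j}n_i<k(j).$$

**Proof** We have

$$\sum_{j\ge1}\frac j{k(j)}\le\sum_{j\ge1}j\sum_{k\ge k(j)}\frac1{k^2}\le\sum_k\frac1{k^2}\Big(\frac{\log P_k}{\log\lambda}\Big)^2<\infty.$$

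So the nondecreasing sequence $b_j=\min(k(j),j^3)$ satisfies $\sum j/b_j<\infty$. Define $\nu_j$ by $1/\nu_j=\sum_{i\ge j/2}1/b_i$. Then $\nu_j$ is nondecreasing, $\sum1/\nu_j=2\sum i/b_i<\infty$, and $\nu_j\le2b_j/j$.

Take $n_j=\lfloor\nu_j/(4m_0)\rfloor$. Then $m_0\sum_{i\le j}n_i\le j\nu_j/4\le b_j/2$, and all assertions hold for large $j$. □

**Proof of Theorem 2** Fix a quadratic irrational $t_0\in(0,1)$. In case a), choose it with $g'(t_0)\ne0$. There is a constant $C_0$ such that, for every real $x$, any $K$ consecutive integers include a $p$ with

$$\operatorname{dist}(pt_0+x,\mathbb Z)\le C_0/K.\tag{13}$$

Indeed, the partial quotients of $t_0$ are bounded, so there is a reduced fraction $q'/q$ with $cK\le q\le K$ and $|t_0-q'/q|<q^{-2}$, where $c=c(t_0)>0$. Any $q$ consecutive multiples of $t_0$ are then $2/q$-dense modulo $1$.

*Choice of the meshes.* At *stage $j$* put $N=\lambda^j$ and $K=\lceil N^{1/2}\rceil$, and use the coordinate $x=N(t-t_0)$. In this coordinate the mesh with $p$ cells has nodes $(N/p)(i-pt_0)$.

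Take the points $x_k$ of Lemma 6 for $n=n_j$. From the $k$-th block of $K$ integers after $N$, choose a $p$ satisfying (13) for $x=x_k$. The spacing of this mesh differs from $1$ by $O(j^2N^{-1/2})$, and it has a node within $O(j^2N^{-1/2})$ of $x_k$. For large $j$ these errors are below $n_j^{-2}$, all the chosen integers lie in $(\lambda^j,\lambda^{j+1})$, and the relevant cells lie in $[0,1]$.

List the meshes of the stages $j_0,j_0+1,\dots$ in order, with $j_0$ large. The list is strictly increasing. By Lemma 7, every index $k$ occurring in stage $j$ satisfies $P_k\le\lambda^j<p_k$. This remains true if two extra meshes are placed at the beginning.

*The orbit.* Put $\psi_j(t)=\lambda^{j/2}\psi(\lambda^j(t-t_0))$. Let $Q_j$ be the product of the operators $I-E_p$ over the stages $j_0,\dots,j-1$, applied in the order of the list, and let $e_j=\|Q_j\psi_{j_0}-\psi_j\|$. Then $e_{j_0}=0$, and Lemmas 2 and 6 give

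$$e_{j+1}\le(e_j^2+C_1/n_j)^{1/2}+C_1/n_j.$$

By induction, $e_j\le\sqrt{S_j}+S_j$ with $S_j=C_1\sum_{j_0\le i<j}1/n_i$. Therefore

$$\delta:=\sup_{j\ge j_0}\|Q_j\psi_{j_0}-\psi_j\|\longrightarrow0\quad\text{as }j_0\to\infty.\tag{14}$$

*Part b).* Take $g=-\psi_{j_0}$. Then $J(u_0)=1$, and $J(u_k)\ge(1-\delta)^2$ at the end of every stage. Since $J(u_k)$ is nonincreasing, this holds for all $k$.

*Part a).* We use the two extra meshes to produce an error correlated with $\psi_{j_0}$. Let $N$, $K$ and $x$ refer to stage $j_0$, and put $\xi=\ell/2$. All limits are taken as $j_0\to\infty$.

Choose $p_1$ among the $K$ integers after $N^{2/3}$, satisfying (13) for $x=\xi N^{-1/3}$. Its mesh has a node at $\xi+O(N^{-1/6})$ and spacing asymptotic to $N^{1/3}$. Choose $p_2$ among the $K$ integers before $N$, satisfying (13) for $x=\xi-1/2$. Its mesh has a cell tending to $(\xi-\frac12,\xi+\frac12)$. For large $j_0$ we have $P_2\le p_1<p_2<N$.

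After these two steps the error is

$$r=u_2-g=(I-E_{p_2})E_{p_1}g-(I-E_{p_2})g.$$

The last term is uniformly $O(1/N)$. On any window $|x|\le C_2j_0^2$, with $C_2$ fixed, the step function $E_{p_1}g$ has exactly one jump, of size $(g'(t_0)+o(1))/p_1$. Put

$$\rho(x)=\frac{p_1}{g'(t_0)}\,r(t_0+x/N),\qquad\chi(x)=\tfrac12\operatorname{sign}(x-\xi)\,\mathbf 1_{\{|x-\xi|<1/2\}}.$$

Since $j_0p_1/N\to0$, it follows that

$$\|\rho-\chi\|_{L^2(|x|\le C_2j_0^2)}\longrightarrow0.\tag{15}$$

Only the first tooth of $\psi$ meets the support of $\chi$, and it has the same sign as $\chi$. So $\langle\chi,\psi\rangle>0$.

Let $z_j(x)=N^{-1/2}(Q_j^*\psi_j)(t_0+x/N)$. Then $\|z_j\|\le1$ and $\langle z_j,\psi\rangle\ge1-\delta$ by (14), whence $\|z_j-\psi\|^2\le2\delta$.

Each factor $I-E_p$ enlarges an interval containing the support by at most $1/p$ on each side. The sum of these enlargements is at most $m_0\sum_{i\ge j_0}i^2\lambda^{-i}=O(j_0^2/N)$. Thus all the $z_j$ are supported in one window $|x|\le C_2j_0^2$, with $C_2$ independent of $j_0$. By (15),

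$$\langle\rho,z_j\rangle=\langle\chi,\psi\rangle+o(1),\quad\text{uniformly in }j\ge j_0.$$

Fix $j_0$ large enough. Then for all $j\ge j_0$,

$$\|Q_jr\|\ge|\langle r,Q_j^*\psi_j\rangle|\ge\frac{|g'(t_0)|}{2p_1\sqrt N}\,\langle\chi,\psi\rangle>0.$$

The vectors $Q_jr$ are the errors at the ends of the stages, and $J(u_k)$ is nonincreasing. Hence $\inf_kJ(u_k)>0$. □

### 4.3 Optimal control and finite elements

The objective in Theorem 2 is that of the control problem

$$\dot x(t)=(u(t)-g(t))^2,\qquad x(0)=0,\qquad\min\ x(1).$$

The errors $u_k-g$ are bounded and orthogonal to $\mathcal U_{p_k}$, so they tend weakly to zero. The iterates in Theorem 2 therefore have no accumulation point in norm. The process is globally convergent in the sense of [4], which concerns accumulation points only, although the cost stays away from its minimum.

Taking primitives gives a statement about finite elements. Consider $-v''=f$ with $v(0)=v(1)=0$, where $f$ is continuous and not identically zero. Start from zero, and at step $k$ add the exact Galerkin correction with continuous linear elements on $p_k$ equal cells. The derivatives of the iterates follow $(Up_k)$ for $J(u)=\|u-v'\|^2$, because $v'$ has mean zero. So, for each such $f$, a nondecreasing bound $p_k\ge P_k\ge1$ guarantees convergence in the energy norm if and only if $\sum_k(k^{-1}\log P_k)^2=\infty$.

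The absence of bounds on the control is necessary in Theorem 1. Under the constraint $|u|\le M$, suppose $u_0$ takes each of the values $\pm M$ on a subset of positive measure of every interval. Then no nonzero step function is a feasible increment, whatever the mesh.

Our criterion classifies lower bounds on the refinement, and an individual sequence violating (2) may still give convergence. For example, if $p_k$ divides $p_{k+1}$ and $p_k\to\infty$, however slowly, then $u_k$ minimizes $J$ on $u_0+\mathcal U_{p_k}$ and converges to $u^*$. We do not know whether the particular choice $p_k=k$ always gives convergence.
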